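\documentclass[11pt]{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\gph}{\mathrm{gph}}
\newcommand{\Hm}{\mathcal{H}^{\ell-1}}

\begin{document}

\begin{center}
{\LARGE A Short Proof of a Rademacher Theorem\\[4pt] for Set-Valued Maps}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} Let $F$ be a locally Lipschitz set-valued map between Euclidean spaces whose values are convex, compact and have nonempty interior. We show that for almost every $x$ and almost every boundary point $y$ of $F(x)$, the tangent cone to the graph of $F$ at $(x,y)$ is a half-space. The proof applies the classical Rademacher theorem once, to the gauge of $F(x)$. This gives a short proof of a theorem of Daniilidis and Quincampoix and removes two of its assumptions, isotropic Lipschitz continuity and strict convexity.

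\bigskip

\noindent\textbf{Keywords}: Rademacher theorem, set-valued map, tangent cone, gauge.

\smallskip

\noindent\textbf{AMS Classification}: \textit{Primary}: 26E25; \textit{Secondary}: 49J53, 52A20.

\section{Introduction}

By Rademacher's theorem, the graph of a Lipschitz function has a tangent plane above almost every point of its domain. Daniilidis and Quincampoix~\cite{DQ} proposed a set-valued counterpart of this fact. They call a map $F:\R^d\rightrightarrows\R^\ell$ \textit{differentiable} at a point of its graph if the tangent cone to the graph at that point is convex. Their main result \cite[Theorem~5.5]{DQ} concerns maps whose values are compact, strictly convex and have nonempty interior, and which are locally \textit{isotropically Lipschitz}: the face of $F(x)$ exposed by a direction $p$ is Lipschitz in $x$, uniformly in $p$. It states that the tangent cone at $(x,y)$ is a half-space for almost every $x$ and almost every $y\in\partial F(x)$. Whether ordinary Lipschitz continuity suffices is left open in \cite[Remark~5.6(ii)]{DQ}.\smallskip

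The argument of \cite{DQ}, which is the only earlier one we know of, differentiates the support function of $F(x)$. The information obtained is attached to normal directions and has to be carried back to boundary points. This involves the almost everywhere smoothness of convex boundaries, a reduction to planar sections, Attouch's theorem on the convergence of subdifferentials and a nonsmooth mean value argument.\smallskip

Here we differentiate the \textit{gauge} $g(x,\cdot)$ of $F(x)$ instead, and none of these steps is needed. The graph of $F$ is locally the set $\{g\le1\}$, so the derivative of $g$ gives the tangent cone directly. It remains to see that this derivative exists at enough points of $\partial F(x)$, which is itself a Lebesgue null set. Homogeneity takes care of this: if $g$ fails to be differentiable at $(x,y)$, then it fails at $(x,\lambda y)$ for every $\lambda>0$. The proof uses neither isotropy nor strict convexity, so it also answers the above question in the affirmative.\smallskip

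The ingredients are classical. For the gauge and its expression through the support function we refer to \cite[Section~1.7]{S}. Its reciprocal, the radial function, is estimated and differentiated in almost every direction along special one-parameter families of convex bodies in~\cite{HLYZ}. Describing a set by a nondegenerate Lipschitz inequality is a standard device in the theory of epi-Lipschitzian sets (see \cite{R}, \cite{CG}). Let us also mention a closely related theorem of Roger \cite{Ro} (see also \cite{HP}): at $\mathcal{H}^{m-1}$-almost every point of an arbitrary subset of $\R^m$, the tangent cone is the whole space, a half-space or a hyperplane. Our proof does not rely on any of these results.\medskip

Section~\ref{sec:2} lists the notation and the textbook facts that we use. Section~\ref{sec:3} recalls the notion of differentiability and computes the tangent cone to a sublevel set. Section~\ref{sec:4} contains the main result (Theorem~\ref{thm:main}), from which the theorem of \cite{DQ} follows (Corollary~\ref{cor:DQ}).

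\section{Preliminaries}\label{sec:2}

We write $\B$ and $S^{\ell-1}$ for the closed Euclidean unit ball and the unit sphere of $\R^\ell$, $\mathcal{L}_m$ for the Lebesgue measure of $\R^m$, and $\Hm$ for the $(\ell-1)$-dimensional Hausdorff measure (the counting measure if $\ell=1$).\smallskip

A map $F:\R^d\rightrightarrows\R^\ell$ is \textit{locally Lipschitz} if every point of $\R^d$ has a neighborhood $U$ such that, for some $k\ge0$,
\begin{equation}\label{eq:Lip}
F(x)\subset F(x')+k\,|x-x'|\,\B\qquad\text{for all }x,x'\in U.
\end{equation}
If in addition the values are closed, then so is the graph $\gph(F):=\{(x,y):\,y\in F(x)\}$.\smallskip

The support function of a nonempty convex compact set $K\subset\R^\ell$ is $\sigma_K(p):=\max_{y\in K}\langle p,y\rangle$. By the separation theorem,
\begin{equation}\label{eq:sep}
K=\{y\in\R^\ell:\ \langle p,y\rangle\le\sigma_K(p)\ \text{ for all }p\in S^{\ell-1}\}.
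\end{equation}
We shall use three facts from measure theory (see \cite{EG} \emph{e.g.}).\medskip

\noindent(A) (\textit{Rademacher theorem}) A locally Lipschitz real function on an open subset of $\R^m$ is Fr\'echet differentiable $\mathcal{L}_m$-almost everywhere.\smallskip

\noindent(B) (\textit{Fubini theorem}) If $N\subset\R^d\times\R^\ell$ is Lebesgue null, then $N_x:=\{y:(x,y)\in N\}$ is $\mathcal{L}_\ell$-null for $\mathcal{L}_d$-\emph{a.e.} $x$. In polar coordinates: if an $\mathcal{L}_\ell$-null set $C\subset\R^\ell$ is invariant under positive dilations, then $C\cap S^{\ell-1}$ is $\Hm$-null.\smallskip

\noindent(C) The image of an $\Hm$-null set under a Lipschitz function is $\Hm$-null.

\section{Tangent cones and differentiability}\label{sec:3}

The \textit{tangent cone} $T_K(\bar z)$ to a set $K\subset\R^m$ at $\bar z\in K$ consists of the vectors $v$ for which there are $t_n\searrow0^+$ and $v_n\to v$ with $\bar z+t_nv_n\in K$ for all $n$. It is a closed cone.

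\begin{definition}[differentiability, {\cite[Definitions~3.1 and~3.3]{DQ}}]
Let $F:\R^d\rightrightarrows\R^\ell$ have closed graph and let $\bar y\in F(\bar x)$. The \textit{graphical derivative} $DF(\bar x,\bar y)$ is the set-valued map determined by
\[
\gph(DF(\bar x,\bar y))=T_{\gph(F)}(\bar x,\bar y).
\]
We call $F$ \textit{differentiable} at $(\bar x,\bar y)$ if this cone is convex, that is, if $DF(\bar x,\bar y)$ is a convex process.
\end{definition}

\noindent The following familiar computation requires differentiability at one point only.

\begin{lemma}[tangent cone to a sublevel set]\label{lem:level}
Let $g$ be a real function defined near $\bar z\in\R^m$ and differentiable at $\bar z$, with $dg(\bar z)\neq0$. If $K\subset\R^m$ coincides with $\{z:\,g(z)\le g(\bar z)\}$ near $\bar z$, then
\[
T_K(\bar z)=\{v\in\R^m:\ dg(\bar z)(v)\le0\}.
\]
\end{lemma}

\noindent\textbf{Proof.} If $\bar z+t_nv_n\in K$ with $t_n\searrow0^+$ and $v_n\to v$, then
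\[
dg(\bar z)(v)=\lim_{n\to\infty}\frac{g(\bar z+t_nv_n)-g(\bar z)}{t_n}\le0.
\]
Conversely, if $dg(\bar z)(v)<0$, then $\bar z+tv\in K$ for all small $t>0$, so $v\in T_K(\bar z)$. Since $dg(\bar z)\ne0$, such vectors are dense in the half-space, and $T_K(\bar z)$ is closed.\hfill$\Box$

\section{A Rademacher theorem for Lipschitz maps with convex values}\label{sec:4}

We can now state and prove the main result.

\begin{theorem}[Rademacher result for Lipschitz maps]\label{thm:main}
Let $F:\R^d\rightrightarrows\R^\ell$ be locally Lipschitz, with convex compact values of nonempty interior. Then for $\mathcal{L}_d$-a.e. $\bar x\in\R^d$ and $\Hm$-a.e. $\bar y\in\partial F(\bar x)$, the cone $\gph(DF(\bar x,\bar y))$ is a closed half-space. In particular, $F$ is differentiable at $(\bar x,\bar y)$.
\end{theorem}

\noindent\textbf{Proof.} Every open cover of $\R^d$ has a countable subcover, so it suffices to work in a neighborhood of an arbitrary point $x_0$. Translating all values of $F$ by one vector, we may assume that $2r\B\subset F(x_0)$ for some $r>0$. By~\eqref{eq:Lip}, the functions $x\mapsto\sigma_{F(x)}(p)$, $p\in S^{\ell-1}$, are $k$-Lipschitz on a common open ball $U$ centered at $x_0$. They are at least $2r$ at $x_0$, so after shrinking $U$ they are all at least $r$ on $U$. Consider the gauge
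\[
g(x,y):=\sup_{p\in S^{\ell-1}}\frac{\langle p,y\rangle}{\sigma_{F(x)}(p)},\qquad (x,y)\in U\times\R^\ell.
\]
Each quotient is $(1/r)$-Lipschitz in $y$ and $(k|y|/r^2)$-Lipschitz in $x$, hence $g$ is locally Lipschitz. Moreover $g(x,y)>0$ for $y\ne0$, and by the definition of $g$ and~\eqref{eq:sep},
\begin{equation}\label{eq:gauge}
g(x,\lambda y)=\lambda\,g(x,y)\quad(\lambda>0)\qquad\text{and}\qquad F(x)=\{y:\ g(x,y)\le1\}.
\end{equation}
In particular, $g(x,y)=1$ for $y\in\partial F(x)$.\smallskip

Let $N\subset U\times\R^\ell$ be the set of points where $g$ is not differentiable, as a function of both variables. By (A) and (B), the section $N_{\bar x}$ is $\mathcal{L}_\ell$-null for \emph{a.e.} $\bar x\in U$. Fix such a point $\bar x$. By~\eqref{eq:gauge}, the linear isomorphisms $(x,y)\mapsto(x,\lambda y)$, $\lambda>0$, preserve $N$. Thus $N_{\bar x}$ is invariant under positive dilations, and $N_{\bar x}\cap S^{\ell-1}$ is $\Hm$-null by (B). The radial map
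\[
\rho(v):=\frac{v}{g(\bar x,v)},\qquad v\in S^{\ell-1},
\]
is Lipschitz, because its denominator is Lipschitz and has a positive minimum on the sphere. Every $y\in\partial F(\bar x)$ equals $\rho(y/|y|)$, so
\[
N_{\bar x}\cap\partial F(\bar x)\subset\rho\,(N_{\bar x}\cap S^{\ell-1}),
\]
and this set is $\Hm$-null by (C).\smallskip

Therefore $g$ is differentiable at $(\bar x,\bar y)$ for $\Hm$-\emph{a.e.} $\bar y\in\partial F(\bar x)$. At such a point, differentiating $g(\bar x,\lambda\bar y)=\lambda$ at $\lambda=1$ gives $dg(\bar x,\bar y)(0,\bar y)=1$, so $dg(\bar x,\bar y)\neq0$. Since $\gph(F)$ coincides with $\{g\le1\}$ in $U\times\R^\ell$, Lemma~\ref{lem:level} yields
\[
\gph(DF(\bar x,\bar y))=\{(u,w)\in\R^d\times\R^\ell:\ dg(\bar x,\bar y)(u,w)\le0\},
\]
which is a closed half-space.\hfill$\Box$

\bigskip

\noindent To recover the statement of \cite{DQ}, set $Y(x,p):=\{y\in F(x):\,\langle p,y\rangle=\sigma_{F(x)}(p)\}$.

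\begin{definition}[isotropically Lipschitz map, {\cite[Definition~5.2]{DQ}}]
A map $F:\R^d\rightrightarrows\R^\ell$ is \textit{locally isotropically Lipschitz} if its values are nonempty, convex and compact, and every point of $\R^d$ has a neighborhood $U$ such that, for some $k>0$,
\begin{equation}\label{eq:iso}
Y(x,p)\subset Y(x',p)+k\,|x-x'|\,\B\qquad\text{for all }x,x'\in U\text{ and }p\in\R^\ell.
\end{equation}
\end{definition}

\begin{corollary}[{\cite[Theorem~5.5]{DQ}}]\label{cor:DQ}
The conclusion of Theorem~\ref{thm:main} holds for every locally isotropically Lipschitz map $F:\R^d\rightrightarrows\R^\ell$ whose values have nonempty interior, whether or not they are strictly convex.
\end{corollary}

\noindent\textbf{Proof.} We only need to check that \eqref{eq:iso} implies \eqref{eq:Lip}, a fact also noted in \cite[Proposition~5.3]{DQ}. Each boundary point of $F(x)$ lies in $Y(x,p)$ for some $p\in S^{\ell-1}$. Hence the convex set $F(x')+k|x-x'|\B$ contains $\partial F(x)$, and so it contains the convex hull of $\partial F(x)$, which is $F(x)$.\hfill$\Box$

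\bigskip

\noindent We close with two comments on the relation with \cite{DQ}. The proofs above do not depend on them.

\begin{remark}
(i). The half-space agrees with the one described in \cite{DQ}. Let $(\bar x,\bar y)$ satisfy the conclusion of Theorem~\ref{thm:main}, let $\bar p$ be an outer unit normal to $F(\bar x)$ at $\bar y$, and assume that $s(x):=\sigma_{F(x)}(\bar p)$ is differentiable at $\bar x$. The graph of $F$ lies in $\{(x,y):\,\langle\bar p,y\rangle-s(x)\le0\}$. Applying Lemma~\ref{lem:level} to this set, we get
\[
\gph(DF(\bar x,\bar y))\subset\{(u,w):\ \langle\bar p,w\rangle\le ds(\bar x)(u)\}.
\]
Both sides are closed half-spaces with the origin on their boundary, so they are equal.\smallskip

\noindent(ii). It matters that the boundary is parametrized by rays and not by normals. Comment~(B) preceding \cite[Theorem~5.5]{DQ} asserts that $p\mapsto Y(\bar x,p)$ sends null subsets of the sphere to null subsets of $\partial F(\bar x)$. Strict convexity does not guarantee this. Take a continuous strictly increasing function $\psi$ on $[0,1]$ with $\psi'=0$ almost everywhere and $\int_0^1\psi=0$. Set $\phi(t):=\int_0^t\psi$ and consider the strictly convex body
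\[
K:=\{(t,\tau)\in[0,1]\times\R:\ |\tau|\le-\phi(t)\}.
\]
The set $A:=\{t\in(0,1):\psi'(t)=0\}$ has measure one, while $\psi(A)$ is null. The boundary points $(t,\phi(t))$, $t\in A$, thus form a set of positive length, whereas their unit normals, which are proportional to $(\psi(t),-1)$, form a null subset of $S^1$. The radial map $\rho$ is Lipschitz, so this difficulty does not arise in the proof of Theorem~\ref{thm:main}.
\end{remark}

\end{document}
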